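# A Near-Optimal Schedulability Test for Dynamic-Priority Scheduling of Mixed-Criticality Systems with a Fixed Number of Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed-criticality system must meet all deadlines while execution times stay within optimistic estimates, and must meet the deadlines of its more critical tasks when they do not. Gu and Easwaran gave a pseudo-polynomial sufficient test for such systems under Earliest Deadline First (EDF) with virtual deadlines. We give a test whose pessimism is arbitrarily small. Consider sporadic tasks with real release times on one preemptive processor, a fixed number of criticality levels, and a fixed $\varepsilon>0$. Our test accepts every system that *some* online scheduler can handle at speed $1-\varepsilon$. For every system it accepts, it produces a scheduler that is correct at unit speed. It runs in pseudo-polynomial time, and in polynomial time for implicit deadlines. The scheduler applies EDF to pieces of jobs, with virtual deadlines chosen at run time. Static virtual deadlines cannot give this guarantee: with two levels and constrained deadlines, they can require a speed arbitrarily close to $\sqrt2$ times the optimum. The constants in our running time are very large, so the result is theoretical.

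## 1. Introduction

A real-time system is certified by showing that its jobs finish before their deadlines. The argument rests on estimates of execution time, and these grow with the assurance required. When functions of different importance share a processor, reserving the most cautious estimate for all of them wastes much of its capacity. Vestal's mixed-criticality (MC) model [15] therefore gives a task several estimates, and allows less critical tasks to be abandoned once an optimistic estimate is exceeded.

We study sporadic MC tasks on one processor. The leading approach is EDF with virtual deadlines (EDF-VD), due to Baruah et al. [4]. Ekberg and Yi [8] chose virtual deadlines separately for each task, and analyzed each mode with a demand bound function (dbf). Easwaran [7] and Zhang et al. [16] sharpened the analysis by following the system across a mode switch. Gu and Easwaran [10], whose theorem is our starting point, carried this idea to any number of levels. For two levels and discrete time, Picard et al. [13] decide schedulability under a given scheduler exactly, by exploring a state space of exponential size.

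The worst-case guarantees known to us for efficient tests are speedup factors bounded away from one. With implicit deadlines, EDF-VD has factor $4/3$ for two levels and $2$ for three [4]. Li and Baruah [12] obtain about $1.62$ for two levels and general deadlines. These factors are measured against a clairvoyant scheduler, so they include a loss that no real scheduler can avoid. Agrawal and Baruah [1] separated that loss from the loss caused by limited computation. They also proved that exact MC-schedulability is strongly NP-hard, even for two levels and implicit deadlines. This leaves the question of how close an efficient test can come to the best *online* scheduler.

**Contribution:** We answer this question for every fixed number of levels.

- We give a test, with a matching scheduler, that loses only a factor $1-\varepsilon$ in speed against the best online scheduler (Theorem 4.2). For fixed $\varepsilon$ it is pseudo-polynomial, like the test of [10], and it is polynomial for implicit deadlines. Up to this factor, it subsumes every sound test for every online scheduler in the model. To our knowledge it is the first approximation scheme for the problem.
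- The test allows deadlines larger than periods, with the jobs of a task treated as independent. The test of [10] is limited to constrained deadlines.
- We show that no sound test for EDF-VD has such a guarantee for $\varepsilon<1-1/\sqrt2$, however its virtual deadlines are tuned. This holds already for two levels and constrained deadlines (Theorem 6.1 and Corollary 6.2).

**Other Related Work:** Approximation schemes are known for a single criticality level; see Albers and Slomka [2]. Bonifaci and Marchetti-Spaccamela [6] expressed online feasibility of sporadic tasks as a safety game of exponential size. Günther et al. [11] computed nearly optimal online algorithms for other scheduling problems by reducing them to finite ones. We use both ideas, together with the linear grouping of Fernandez de la Vega and Lueker [9]. Restricting execution times to the estimates themselves goes back to [3], and treating a mode switch as an outside event appears in [8]. For finite job sets, Socci et al. [14] showed that time tables can do better than one priority order per mode. Our lower bound is a quantitative sporadic version of that phenomenon.

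Section 2 defines the model, and Section 3 recalls the existing test. Section 4 presents the new test, and Section 5 its scheduler. Section 6 compares it with EDF-VD. The longer proofs are in the Appendix.

## 2. Task and Scheduling Model

### 2.1 MC Task Model

A task $\tau_i$ of a system $\tau$ has a period $T_i$, a relative deadline $D_i$, a level $L_i\in\{1,\dots,M\}$, and budgets $0<C_i^1\le\dots\le C_i^{L_i}$. Periods, deadlines and budgets are positive rationals. We call $w_i=C_i^{L_i}$ the *weight* of the task and of each of its jobs. We put $C_i^m=0$ for $m>L_i$.

Jobs of $\tau_i$ are released at nonnegative real times, at least $T_i$ apart. Each needs an amount of work in $(0,w_i]$, which becomes known only when it finishes. Deadlines are *implicit* if $D_i=T_i$ for all $i$, and *constrained* if $D_i\le T_i$ for all $i$. If $D_i>T_i$, the pending jobs of $\tau_i$ may be executed in any order.

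A processor of speed $v$ supplies $v$ units of work per time unit. Preemption is free, and the supply may be shared among jobs. An *online* scheduler is a deterministic one that uses only the task parameters and the events observed so far.

### 2.2 Mode Switch

The mode $\mu(t)$ starts at $1$. It rises from $m$ to $m+1$ when a job with $L_i>m$ has received $C_i^m$ without finishing. It may rise several times at one instant, and $\mu(t)$ is the value after all of them. A job with $L_i<\mu(t)$ is *dropped*, meaning that it need not be completed. A released job is *pending* until it is finished or dropped. By these rules,

$$
\text{if } L_i\ge\mu(t),\text{ a job of }\tau_i\text{ has received at most }C_i^{\mu(t)}\text{ by time }t,\text{ and less if it is pending.}\tag{1}
$$

**Definition 2.1.** A scheduler is *correct* if, in every run, every job is finished or dropped by its deadline. A system is *MC-schedulable at speed $v$* if it has a correct online scheduler at that speed.

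In [10] the system returns to mode 1 when no job is pending. This does not change which systems are schedulable. Such returns only add obligations, and a correct scheduler meets them if it is restarted at each return.

### 2.3 Elementary Properties

Increasing the speed, a period or a deadline preserves schedulability. By a change of time scale, multiplying all periods and deadlines by $a$ divides the required speed by $a$. Multiplying all budgets by $a$ multiplies it by $a$.

**Lemma 2.2.** *If $\tau$ is MC-schedulable at unit speed, then for all $m$ and all $t>0$,*

$$
\sum_i \frac{C_i^m}{T_i}\le1,\qquad \sum_i\frac{w_i}{T_i}\le M,\qquad \sum_{D_i\le t}w_i\le Mt. \tag{2}
$$

*Proof.* Release the tasks with $L_i\ge m$ periodically from time 0, with each job needing exactly $C_i^m$. The mode never exceeds $m$, so all these jobs meet their deadlines. This gives the first inequality, and also $\sum_{D_i\le t}C_i^m\le t$. Summing over $m$ gives the other two. ∎

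## 3. Background: The Multi-Mode DBF Test

EDF-VD fixes offline a virtual deadline $D_i^m$ for each task and mode. In mode $m$ it runs the pending job whose release time plus $D_i^m$ is smallest. Gu and Easwaran define a bound $dbf_{MM}(\tau,S,y,m)$ on the demand in an interval of length $y$ that starts in mode $m-1$ and switches to mode $m$ at offset $S$.

**Theorem 3.1** (Gu and Easwaran [10]). *A constrained-deadline system with integer parameters and given virtual deadlines is schedulable by EDF-VD at unit speed if $dbf_{MM}(\tau,S,y,m)\le y$ for all $m$ and all integers $1\le S\le y\le y^{\max}$. The bound $y^{\max}$ is pseudo-polynomial if the utilization of each mode is at most a constant below one.*

A schedulable system may fail this test for three reasons. The demand bound may be pessimistic, the heuristic that selects virtual deadlines may miss a good choice, or no good choice may exist. Our guarantee covers all three losses. Its proof does not use Theorem 3.1.

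## 4. Game Based Test for MC Task Systems

The third loss cannot be removed by a better analysis of EDF-VD.

**Example 4.1.** The following system is MC-schedulable at unit speed. EDF-VD fails on it at every speed below $1.38$, for every choice of virtual deadlines. Both claims are proved in Section 6.

| Task | $T_i$ | $C_i$ | $D_i$ | $L_i$ |
|---|---|---|---|---|
| $\tau_1$ | 99 | $(1,29)$ | 49 | 2 |
| $\tau_2$ | 99 | $(40,40)$ | 70 | 2 |
| $\tau_3$ | 99 | $(29)$ | 50 | 1 |

Let $|\tau|$ be the encoding length of $\tau$. Let $Q$ be the ratio of the largest to the smallest of all the numbers $T_i$ and $D_i$.

**Theorem 4.2.** *Fix $M$ and a rational $\varepsilon\in(0,1)$. There is a deterministic test for systems with at most $M$ levels that has the following properties.*

1. *If it accepts $\tau$, it outputs an online scheduler that is correct for $\tau$ at unit speed.*
2. *It accepts every $\tau$ that is MC-schedulable at speed $1-\varepsilon$.*
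3. *It runs in time $KQ^K|\tau|^{O(1)}$, where $K$ depends only on $M$ and $\varepsilon$.*
4. *If $1/R\le D_i/T_i\le R$ for all $i$, it runs in time $K'|\tau|^{O(1)}$, where $K'$ depends only on $M$, $\varepsilon$ and $R$.*

We replace the tasks at each time scale by a bounded number of servers, and solve a finite game on these servers. The difficulty is that there may be about $\log Q$ scales. The game can afford only a constant number of bits per scale, yet the rounding losses must not add up over the scales.

### 4.1 Preparing the task system

Put $\theta=\varepsilon/2$.

**Lemma 4.3.** *Obtain $\tau'$ by replacing each $\tau_i$ with $n_i=\lceil\theta D_i/T_i\rceil$ copies of period $n_iT_i$. A correct scheduler for $\tau'$ gives one for $\tau$ at the same speed. If $\tau$ is MC-schedulable at speed $v$, then $\tau'$ is MC-schedulable at speed $(1+\theta)v$.*

*Proof.* See Appendix A.1.

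The *prepared system* is $\tau'$ with all budgets multiplied by $1+\theta$. We reject if it violates (2); the last inequality need only be checked at the values $t=D_i$. In the construction below and in its lemmas, $\tau$ denotes the prepared system. Thus (2) holds and $D_i\le T_i/\theta$.

From now on, $O(\cdot)$ hides computable constants that depend only on $M$ and $\theta$. They do not depend on $\delta$, a power of $1/2$ that we choose sufficiently small in terms of $M$ and $\theta$. Put

$$
\sigma=\delta^{2M+7},\qquad N=\delta^{-3},\qquad k=\log_2\frac1{\delta^4\sigma}.
$$

The *class* of $\tau_i$ is the integer $s$ with $2^s\le\min(D_i,T_i)<2^{s+1}$. Then $D_i<2^{s+1}/\theta$. Class $s$ uses the following quantities, all of which are powers of two.

| Quantity | Role |
|---|---|
| $g_s=\delta2^s$ | spacing of the instants at which jobs are admitted |
| $b_s=\delta^{-2}\sigma2^s$ | weight of a block of small tasks |
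| $\ell_s=\delta^2\sigma2^s$ | relative virtual deadline of planned work |
| $q_s=\delta\ell_s$ | length of a slot |
| $u_s=\delta\sigma q_s$ | unit in which work is planned |

Note that $2^{s-k}=\delta q_s$ and $k\delta=O(1)$. The *rounded deadline* $\hat D_i=g_s(\lfloor D_i/g_s\rfloor-2)$ satisfies

$$
D_i-3g_s<\hat D_i\le D_i-2g_s. \tag{3}
$$

### 4.2 Servers

A task of class $s$ is *large* if $w_i\ge\sigma2^s=\delta^2b_s$, and *small* otherwise. The *profile* of a small task is the vector with entries $\pi^m=\delta^2\lfloor C_i^m/(\delta^2w_i)\rfloor$, so that

$$
w_i\pi^m\le C_i^m\le w_i(\pi^m+\delta^2). \tag{4}
$$

A *pool* is a maximal set of small tasks with the same class, level, rounded deadline and profile.

List each pool by nondecreasing period. Cut the list into *blocks*, ending a block as soon as its weight reaches $b_s$. Every block weighs less than $b_s'=(1+\delta^2)b_s$. Then cut the sequence of blocks into *groups* of $N$ blocks. The last block and the last group may be incomplete. The tasks in the first $1+1/\delta$ groups of a pool are called *light*. All later groups are called *packed*.

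We create *servers* as follows. Each server $e$ inherits its class, level and rounded deadline $\hat D_e$ from its task or group.

- A large task $\tau_i$ gets one server. It has size $\hat w_e=w_i$, period $T_e=T_i$, and budgets $\hat C_e^m=u_s\lfloor C_i^m/u_s\rfloor$. Its only *witness* is $\tau_i$.
- A packed group $G$ gets $N$ servers. Each has size $\hat w_e=b_s$, period $T_e=\min_{\tau_i\in G}T_i$, and budgets $\hat C_e^m=b_s\pi^m$. The witnesses of the $j$-th server are the tasks in the $j$-th block of the group *preceding* $G$.

Server budgets are multiples of $u_s$, and they vanish in modes above the server's level. Different servers have disjoint sets of witnesses. The witnesses of $e$ have periods at most $T_e$ and total weight at least $\hat w_e\ge\sigma2^s$.

**Lemma 4.4.**

*(a) The total weight of the tasks of class at most $s$ is $O(2^s)$, and so is the total size of the servers of class at most $s$. Also $\sum_e\hat w_e/T_e\le M$.*

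*(b) Class $s$ has $O(\delta^{1-2M})$ pools, $O(1/\sigma)$ servers and $O(2^s/(Nb_s))$ packed groups.*

*(c) The light tasks of class $s$ have total weight $O(\delta^22^s)$.*

*(d) The sum of $w_i/T_i$ over all light tasks that are witnesses is $O(\delta)$.*

*Proof.* See Appendix A.1.

### 4.3 The game for a band of classes

List the classes that have servers in increasing order, and cut the list wherever two neighbors differ by more than $k$. Each part spans an interval of integers $[s_0,s_1]$, called a *band*. For $s$ in this band, let $F_s$ consist of all tasks of class below $s_0$ and all light tasks of class at most $s$. Every member of $F_s$ that is not light has class below $s_0-k$. The game sees $F_s$ only through the rates

$$
\lambda_s(m)=\sum_{\tau_i\in F_s}C_i^m/T_i\le1 .
$$

Each band has its own game between an Adversary and a Planner, involving only the servers of that band. Rounds take place at the times $t=0,\Delta,2\Delta,\dots$, where $\Delta=q_{s_0}$. An *$s$-slot* is an interval $[jq_s,(j+1)q_s)$ with $j$ an integer. Let $h_e$ be the largest power of two that is at most $\delta T_e$. Round $t$ has three steps.

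**Step 1.** The Adversary announces a mode $m(t)\in\{1,\dots,M\}$, no lower than the previous one. We regard $m$ as constant on $[t,t+\Delta)$. The Adversary may also open one *request* for each server $e$, provided that $t$ is a multiple of $g_s$, where $s$ is the class of $e$. If $e$ has an earlier request, and the latest was opened at $t'$, we also require

$$
\lfloor t/h_e\rfloor-\lfloor t'/h_e\rfloor\ge\lfloor T_e/h_e\rfloor-1. \tag{5}
$$

**Step 2.** For each open request, of class $s$ say, the Planner *buys* a nonnegative integer multiple of $u_s$. Every request whose total purchase is at least $\hat C_e^{m(t)}$ is then closed.

**Step 3.** The Planner loses if a request opened at $t-\hat D_e$ is still open. Let $Z_s(t)$ be the total bought before round $t$ for classes at most $s$, and let $\tilde Z_s=u_s\lfloor Z_s/u_s\rfloor$. The Planner also loses unless, for every $s\in[s_0,s_1]$,

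$$
\tilde Z_s(t+\Delta)-\tilde Z_s(a)+\int_a^{t+\Delta}\lambda_s(m(y))\,dy\le(1+\theta/2)q_s, \tag{6}
$$

where $a$ is the start of the $s$-slot containing $t$.

The Planner *wins* if it has a strategy that never loses.

We record three consequences of the rules.

- Rule (5) implies $t-t'>T_e-3h_e\ge(1-3\delta)T_e$. Since $\hat D_e\le T_e/\theta$, a server has $O(1)$ open requests at any time before a loss.
- Since $g_s\le h_e$, rule (5) holds whenever $t-t'\ge T_e-g_s$.
- If the Planner never loses, then in any $s$-slot the purchases for classes at most $s$, plus the integral of $\lambda_s(m(t))$, total at most

$$
(1+\theta/2)q_s+u_s\le2q_s. \tag{7}
$$

### 4.4 The test

**Algorithm 1.**

1. Form the prepared system, and reject if it violates (2).
2. Construct the servers and the bands.
3. Accept if and only if the Planner wins the game of every band. On acceptance, store a winning strategy for each game.

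**Lemma 4.5.** *Algorithm 1 can be implemented within the time bounds of Theorem 4.2.*

*Proof.* See Appendix A.2.

**Lemma 4.6.** *If the prepared system is MC-schedulable at unit speed, then the Planner wins every game.*

*Proof.* See Appendix A.3.

## 5. Run-Time Virtual Deadline Assignment

Suppose that Algorithm 1 accepts. We describe a scheduler for the prepared system at speed $1+\theta$.

The scheduler issues *grants*. A grant consists of an amount of work, a virtual deadline and a set of jobs. Serving it means executing any pending job of its set. It is *complete* when its amount is used up or none of its jobs is pending. Incomplete grants are served by EDF. When there are none, any pending job may run. Dropped jobs are never executed.

**Containers.** For each packed group $G$ of class $s$, lay its jobs end to end along $[0,\infty)$ in order of release, each as a segment whose length is its weight. *Container* $j$ consists of the jobs whose segments start in $[(j-1)b_s',jb_s')$. It is *sealed* by the release of its last job, which is the first job to bring the total to at least $jb_s'$. It weighs less than $(1+2\delta^2)b_s$. The containers are assigned cyclically to the $N$ servers of $G$.

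**Admission.** At each multiple $t$ of $g_s$, the scheduler admits the class-$s$ jobs released in $(t-g_s,t]$.

- Each admitted job of a large task forms a *cargo*. For each container sealed in $(t-g_s,t]$, its jobs admitted at $t$ also form a cargo. A cargo with server $e$ receives an *advance grant* of amount $8\delta^2\hat w_e$ and deadline $t+g_s$. At time $t+g_s$, a request of $e$ is opened for it.
- Every other admitted job is light or lies in an unsealed container. It receives a *direct grant* of amount $w_i$ and deadline $t+g_s$.

**Planning.** The scheduler plays the Adversary in every game. In round $t$ it announces $m(t)=\mu(t)$ and opens the requests just described. The Planner follows its stored strategy. Each purchase for a request of class $s$ becomes a *planned grant* of the same amount for that request's cargo, with deadline $t+\ell_s$.

These Adversary moves are legal. The jobs from the one that seals container $j$ to the one that seals container $j+N$, inclusive, weigh more than $Nb_s'$. This exceeds the weight of $G$, so two of them belong to the same task. The two seals are therefore at least $T_e$ apart, just as consecutive releases of a large task are. The corresponding requests are at least $T_e-g_s$ apart, which gives (5).

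If a cargo contains a job of $\tau_i$ released at $r$, its request opens in $[r,r+2g_s)$. The Planner never loses, so by (3),

$$
\text{the request is opened and closed in rounds lying in }[r,r+D_i). \tag{8}
$$

The advance grant keeps the real execution ahead of the game. This is needed because a job that lags even slightly could be caught by a mode switch and acquire a much larger budget.

**Lemma 5.1.** *If every grant with deadline before $d$ is complete by its deadline, then every job with deadline at most $d$ is finished or dropped by its deadline.*

**Lemma 5.2.** *At speed $1+\theta$, every grant is complete by its deadline.*

Both lemmas are proved in Appendix A.4.

*Proof of Theorem 4.2.* If the test accepts, Lemmas 5.1 and 5.2 give a correct scheduler for the prepared system at speed $1+\theta$. Rescaling work gives one for $\tau'$ at unit speed, and Lemma 4.3 gives one for the original system.

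If the original system is MC-schedulable at speed $1-\varepsilon$, then by Lemma 4.3 the prepared system is MC-schedulable at speed $(1-\varepsilon)(1+\varepsilon/2)^2\le1$. By Lemmas 2.2 and 4.6 the test accepts. Lemma 4.5 gives the running times. ∎

## 6. Analytical Evaluation

We compare the tests by their worst-case behavior; we report no experiments. Call a scheduler *order-preserving* if it is priority-driven and the relative priority of two jobs never changes in mode 1. EDF-VD with a fixed tie-breaking rule is order-preserving for every choice of virtual deadlines.

**Theorem 6.1.** *For every $v<\sqrt2$ there is a constrained-deadline system with three tasks and two levels that is MC-schedulable at unit speed, but has no correct order-preserving scheduler at speed $v$.*

*Proof.* For positive integers $p<z$, give all three tasks the period $2p+2z+1$ and the following parameters. Example 4.1 is the case $p=20$, $z=29$.

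| Task | $C_i$ | $D_i$ | $L_i$ |
|---|---|---|---|
| $\tau_1$ | $(1,z)$ | $p+z$ | 2 |
| $\tau_2$ | $(2p,2p)$ | $2p+z+1$ | 2 |
| $\tau_3$ | $(z)$ | $p+z+1$ | 1 |

*Schedulability.* The total weight is less than the period. A busy interval of a work-conserving unit-speed scheduler therefore contains at most one job $J_i$ of each task. By the remark after Definition 2.1, it suffices to treat one such interval, starting in mode 1.

Split $J_2$ into two successive halves of size $p$. In mode 1, use the priority order: $J_1$, first half, $J_3$, second half. In mode 2, use the order: second half, $J_1$, first half.

Job $J_1$ is delayed only by the second half, so by at most $p$. Until it is dropped, $J_3$ is delayed by at most $1+p$. If the switch occurs before the first half is finished, $J_2$ is delayed only by $J_1$, so by at most $z$. Otherwise $J_2$ is delayed only by $J_3$ and the first unit of $J_1$, so by at most $z+1$. The scheduler is therefore correct.

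*Lower bound.* Suppose that

$$
v<\min\left\{\frac zp,\ \frac{2p+z}{p+z+1}\right\}.
$$

Release $J_2$ and $J_3$ at time 0, needing $2p$ and $z$. If $J_2$ has the higher priority, release nothing else. The mode stays 1, and $J_3$ finishes no earlier than $(2p+z)/v>D_3$.

If $J_3$ has the higher priority, then $J_2$ has received nothing by time $p<z/v$. Release $J_1$ at time $p$, needing $z$. Now $2p+z$ units of level-2 work are due within $p+z+1$ time units, so a deadline is missed.

Both terms of the minimum tend to $\sqrt2$ as $p\to\infty$ and $z/p\to\sqrt2$. ∎

**Corollary 6.2.** *For $M\ge2$ and $\varepsilon<1-1/\sqrt2$, Algorithm 1 accepts a constrained-deadline system that every sound unit-speed test for EDF-VD rejects, for all virtual deadlines.*

*Proof.* Apply Theorem 6.1 with $v=1/(1-\varepsilon)$, and multiply all budgets by $1-\varepsilon$. A common rescaling makes all parameters integers. ∎

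In the other direction, Algorithm 1 accepts whatever any sound test accepts at speed $1-\varepsilon$. It may reject a system that another test accepts only at speeds above $1-\varepsilon$. Accepting whenever either Theorem 3.1 or Algorithm 1 does gives, under the hypotheses of Corollary 6.2, a strict superset of the systems accepted in [10].

## 7. Conclusions

For a fixed number of levels, the speed needed by the best online MC scheduler can be approached arbitrarily closely in pseudo-polynomial time. Polynomial time suffices when deadlines and periods are within a constant factor of each other. Static virtual deadlines can lose a factor approaching $\sqrt2$, even when they are tuned and analyzed exactly.

Our constants grow very rapidly with $M$ and $1/\varepsilon$, and the scheduler uses large tables and frequent preemptions. The test of [10], whose cost grows only linearly with $M$, remains the practical choice. We do not know whether polynomial time is achievable for all constrained-deadline systems, or whether $M$ can be made part of the input.

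## A. Appendix

### A.1 Proofs for the reductions

*Proof of Lemma 4.3.* Distributing the jobs of $\tau_i$ cyclically among its copies gives a legal release sequence for $\tau'$. This proves the first claim.

For the second, let $r_1\le r_2\le\cdots$ be the release times of all jobs of the copies of $\tau_i$. Hand job $j$ to a scheduler for $\tau$ at time

$$
r_j'=\max_{j'\le j}\bigl(r_{j'}+(j-j')T_i\bigr).
$$

These times are at least $T_i$ apart and can be computed online. Any $n_i+1$ consecutive jobs include two of the same copy, so $r_j-r_{j'}\ge(j-j'-n_i+1)T_i$. Hence $r_j'-r_j\le(n_i-1)T_i<\theta D_i$.

Thus $\tau'$ with deadlines $(1+\theta)D_i$ is MC-schedulable at speed $v$. Compress time by the factor $1+\theta$, and then restore the longer periods. ∎

*Proof of Lemma 4.4.* (a) Tasks of class at most $s$ have $D_i<2^{s+1}/\theta$, so (2) bounds their weight. The statements on servers follow by charging each server to its witnesses.

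(b) A class has $O(1/\delta)$ rounded deadlines. Each level has at most $(\delta^{-2}+1)^{M-1}$ profiles, because $\pi^{L_i}=1$. This bounds the number of pools. The other two bounds follow from (a).

(c) The weight is at most $O(\delta^{1-2M})(1+1/\delta)Nb_s'=O(\delta^22^s)$.

(d) A light witness lies in group number $1+1/\delta$ of its pool. Let $T$ be the smallest period in that group. The group contributes at most $2Nb_s/T$ to $\sum w_i/T_i$, while each of the $1/\delta$ earlier groups contributes at least $Nb_s/T$. Summing over pools and using (2) gives the bound $2\delta M$. ∎

### A.2 Upper bound on the size of the games

*Proof of Lemma 4.5.* In this proof, a constant may depend on $M$, $\theta$ and $\delta$. Consider a band of width $\beta=s_1-s_0+1$, and let $H$ be the largest $h_e$ in it. Every $h_e$, $g_s$ and $q_s$ of the band divides $H$. Before round $t$ we store the following data.

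1. The value $t\bmod H$. It has $H/\Delta$ possible values.
2. The last announced mode, and the modes announced so far in the current $s_1$-slot. Modes never decrease, so there are at most $M2^{\beta M}$ possibilities.
3. For each server, the left side of (5), truncated at $2/\delta$ and initially equal to $2/\delta$. For each open request, its total purchase and its age rounded down to a multiple of $g_s$. This is a constant amount of information per class.
4. For each $s$, the integer $(\tilde Z_s(t)-\tilde Z_s(a))/u_s$, where $a$ is the start of the current $s$-slot. By (6) it is at most the constant $2q_s/u_s$.
5. The value $Z_{s_1}(t)\bmod u_{s_1}$. It has at most $2^\beta$ possible values.

Purchases for classes above $s$ are multiples of $u_s$. Item 5 therefore determines $Z_s(t)\bmod u_s$ for *every* $s$. Together with the purchases of a round, this determines the increase of every $\tilde Z_s$. Items 1 and 2 determine the past contributions to the integrals in (6). So the stored data determine the legal moves, and together with the moves they determine whether the Planner loses and what is stored next.

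By (7), buying more than $2q_s$ for a request in one round loses. Each player thus has a constant number of relevant choices per class. The game graph has size at most $K_0^\beta H/\Delta$ for a constant $K_0$. Each transition is evaluated by rational arithmetic in polynomial time.

To solve the game, repeatedly delete any position in which some Adversary move leaves the Planner only replies that lose or lead to deleted positions. The Adversary can force a loss from every deleted position. The Planner can stay among the surviving positions forever, by a rule that can be stored as a table. This takes time polynomial in the size of the graph.

Preparation multiplies the number of tasks by at most $\lceil Q\rceil$ and at most doubles $Q$. Hence $\beta\le\log_2Q+3$, and $H/\Delta$ is at most a constant times $Q$. There are no more bands than tasks. This proves the first time bound.

Now suppose that $1/R\le D_i/T_i\le R$ in the original system. Preparation multiplies the number of tasks by at most $\lceil R\rceil$, and afterwards every class-$s$ task has $T_i<(R+1)2^{s+1}$. Each server therefore has $\hat w_e/T_e\ge\sigma/(2R+2)$. By Lemma 4.4(a), at most $(2R+2)M/\sigma$ classes have servers. Within a band, consecutive such classes differ by at most $k$. So $\beta$, and with it $H/\Delta$, is bounded in terms of $M$, $\varepsilon$ and $R$. This proves the second time bound. ∎

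### A.3 From a scheduler to a winning strategy

*Proof of Lemma 4.6.* Fix a band. Obtain $\tau^\circ$ by multiplying all periods and deadlines of $\tau$ by $1-4\delta$. Let $A$ be a correct online scheduler for $\tau^\circ$ at speed $1/(1-4\delta)$. By (3), the deadline in $\tau^\circ$ of a class-$s$ task is at most $D_i-4g_s<\hat D_i-g_s$.

**The simulation.** The Planner runs $A$ on the following input.

- When a request of $e$ opens, every witness of $e$ releases a job. This is legal for $\tau^\circ$, since requests of $e$ are more than $(1-3\delta)T_e$ apart.
- Every task of $F_{s_1}$ that is not a witness for this band releases jobs at $0,T_i,2T_i,\dots$. We call these *background* tasks.
- A job of $\tau_i$ finishes at the first time $t$ by which it has received $C_i^{\min(m(t),L_i)}$.

The last threshold never decreases. So a job finishes at the moment when it first reaches its final amount of work, and the simulation is a run of $A$ on a legal input.

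A job that is unfinished at time $t$ and has $L_i>m(t)$ has received less than $C_i^{m(t)}$. The simulated mode therefore never exceeds $m(t)$. Since $A$ is correct, we obtain:

> (S) If a simulated job of $\tau_i$ has deadline $d$ in $\tau^\circ$ and $m(d)\le L_i$, then it finishes at some time $f\le d$, having received exactly $C_i^{m(f)}$.

After the Adversary's move in round $t$, the work done by $A$ up to time $t+\Delta$ is determined.

**Credit.** We assign to each request $x$ a nondecreasing credit $y_x(t)$, initially zero. For the server of a large task, it is the work received by the corresponding witness job.

The requests belonging to one pool, of class $s$, join a first-in first-out queue when they open. Let $\rho(t)$ be the rate at which $A$ works on all the jobs released for these requests. This work is credited to the head of the queue, if there is one. A request leaves the queue as soon as $y_x(t)\ge b_s\pi^{m(t)}$. In addition, whenever $m$ increases, the request that was at the head just before that instant is removed. It then receives an *extra credit* of $b_s$, at a uniform rate over the next $g_s$ time units.

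*Claim.* For every request $x$ of a server $e$, opened at time $r$, there is an $f\in[r,r+\hat D_e]$ with $y_x(f)\ge\hat C_e^{m(f)}$.

If $m(r+\hat D_e)$ exceeds the level of $e$, the budget is zero and the claim holds. Assume that it does not. For a large task the claim follows from (S). For a pool, it suffices to show that $x$ has left the queue by $t_1=r+\hat D_e-g_s$.

Suppose it has not. Let $[t_0,t_1]$ be the longest interval ending at $t_1$ throughout which the queue contains $x$ or a request that precedes $x$. Let $X$ be the set of these requests that are present at some time in the interval. By maximality, all of them were opened in $[t_0,r]$. Throughout the interval, the head belongs to $X$, and $\pi^{m(t)}$ is positive and nondecreasing. Consider

$$
\Phi=\int_{t_0}^{t_1}\frac{\rho(t)}{\pi^{m(t)}}\,dt .
$$

While in the queue, a request receives credit under only one value of $m$. It therefore accounts for at most $b_s$ of $\Phi$, and $x$ accounts for strictly less. Hence $\Phi<|X|b_s$.

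On the other hand, by (S) every job released for a member of $X$ runs entirely within $[t_0,t_1]$. If it finishes at $f$, it has received $C_i^{m(f)}\ge w_i\pi^{m(f)}$, so it contributes at least $w_i$ to $\Phi$. The witnesses of each request weigh at least $b_s$. Hence $\Phi\ge|X|b_s$, a contradiction. This proves the claim.

**The strategy.** In round $t$, the Planner raises the total purchase of each open request $x$, of class $s$, to $u_s\lfloor y_x(t+\Delta)/u_s\rfloor$. Budgets are multiples of $u_s$. With $f$ as in the claim, $x$ is thus closed no later than the round $t$ with $t\le f<t+\Delta$. So no request stays open too long.

It remains to check (6). Its left side is nondecreasing within a slot, and any play can be continued, so we may consider a whole $s$-slot $I$.

The purchases in $I$ for classes at most $s$ are bounded by the work of $A$ on witness jobs in $I$, plus two errors.

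- Rounding adds at most $u_c$ for each class-$c$ request that was opened before $I$ and is still open. By Lemma 4.4(b), the total is $\sum_{c\le s}O(u_c/\sigma)=O(\delta q_s)$.
- Each pool receives fewer than $M$ extra credits in the entire play. The extra credit in class $c$ thus has total amount $O(\delta^{1-2M}b_c)=O(\delta^62^c)$ and rate $O(\delta^5)$. Classes $c\le s-k$ contribute $O(2^{s-k})=O(\delta q_s)$. The remaining $k$ classes contribute $O(k\delta^5q_s)=O(\delta q_s)$.

Next, split $I$ into at most $M$ intervals on which $m$ is constant. Such an interval, of length $y$, contains the release and the deadline of at least $y/T_i-O(1)$ jobs of a background task $\tau_i$. By (S), the work of $A$ on $\tau_i$ in $I$ is at least

$$
\int_I \frac{C_i^{m(t)}}{T_i}\,dt-O(w_i).
$$

Sum this over the background tasks in $F_s$ of class at most $s-k$, whose total weight is $O(\delta q_s)$. Every other member of $F_s$ is a light witness, or a light task with class in $(s-k,s]$. By Lemma 4.4(c) and (d), these contribute $O(\delta+k\delta^2)=O(\delta)$ to $\lambda_s$. So the background work in $I$ is at least $\int_I\lambda_s(m(t))\,dt-O(\delta q_s)$.

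Witness jobs and background jobs are distinct, and $A$ does at most $q_s/(1-4\delta)$ work in $I$. Replacing $Z_s$ by $\tilde Z_s$ adds at most $u_s$. The left side of (6) is therefore at most $(1+O(\delta))q_s$. For small $\delta$ this is at most $(1+\theta/2)q_s$. ∎

### A.4 From winning strategies to a correct scheduler

*Proof of Lemma 5.1.* Consider a job of class $s$, released at $r$, with $r+D_i\le d$. If it has a direct grant, that grant covers its whole weight and has deadline before $r+2g_s\le r+D_i$. The conclusion follows.

Otherwise the job belongs to a cargo, with server $e$. By (8), its request is closed in a round $t<r+D_i$. Suppose the job is pending at $t$, and put $m=\mu(t)$. Then the advance grant has been served in full by time $t$. So has every planned grant for this cargo issued at or before $t-\ell_s$.

The interval $(t-\ell_s,t]$ meets at most $\ell_s/q_s+1$ $s$-slots. By (7), the purchases for the request in this interval total at most $4\ell_s\le4\delta^2\hat w_e$. So the cargo has received at least

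$$
8\delta^2\hat w_e+\hat C_e^m-4\delta^2\hat w_e=\hat C_e^m+4\delta^2\hat w_e .
$$

This is at least the sum of the mode-$m$ budgets of its jobs. For a large task, that sum is less than $\hat C_e^m+u_s$. For a container, by (4) it is at most

$$
(1+2\delta^2)b_s(\pi^m+\delta^2)\le b_s\pi^m+4\delta^2b_s.
$$

All jobs of the cargo have the same level, and one of them is pending. This contradicts (1). ∎

*Proof of Lemma 5.2.* We use a processor demand argument, as in [5]. Suppose that $t_1$ is the earliest deadline missed by a grant. Let $I=[t_0,t_1]$ be the longest interval ending at $t_1$ throughout which some issued grant with deadline at most $t_1$ is incomplete. Put $\Lambda=t_1-t_0>0$.

The processor does $(1+\theta)\Lambda$ work in $I$. All of it is done under grants whose issue times and deadlines lie in $I$. By Lemma 5.1, no job runs after its own deadline during $I$.

Call class $c$ *fine* if $2^c\le\delta\Lambda$, and *coarse* otherwise. We use the same words for the tasks, groups and grants of the class. By Lemma 4.4(a), the fine classes have total task weight and total server size $O(\delta\Lambda)$.

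**Step 1: advance grants and coarse direct grants account for $O(\delta\Lambda)$ work.** These grants have relative deadline $g_c$, so only classes with $2^c\le\Lambda/\delta$ matter. By Lemma 4.4(a), the advance grants of these classes total at most

$$
\sum_e8\delta^2\hat w_e\left(\frac{\Lambda}{(1-3\delta)T_e}+1\right)=O(\delta^2\Lambda)+O(\delta^2\Lambda/\delta)=O(\delta\Lambda).
$$

Now fix a class $c$ with $\delta\Lambda<2^c\le\Lambda/\delta$. Its light jobs admitted in $I$ were released within an interval of length $2\Lambda$. By Lemma 4.4(c), they weigh $O(\delta^2(\Lambda+2^c))$.

At each admission instant, each packed group has at most one nonempty unsealed container. By Lemma 4.4(b), these containers weigh $O(2^c/N)=O(\delta^2g_c)$ together. There are at most $2\Lambda/g_c$ admission instants in $I$, which gives $O(\delta^2\Lambda)$.

There are $O(\log(1/\delta))$ such classes, and their values $2^c$ sum to at most $2\Lambda/\delta$. The total is $O(\delta\Lambda)$.

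Let $W$ be the remaining work in $I$. Then

$$
W\ge(1+\theta-O(\delta))\Lambda, \tag{9}
$$

and all of $W$ is done under planned grants or fine direct grants.

**Step 2: some coarse planned grant is served in $I$.** Split $I$ into at most $M$ *phases*, on each of which $\mu$ is constant. In a phase of length $y$, at most $y/T_i+O(1)$ jobs of $\tau_i$ can run. By (1), the work on $\tau_i$ in $I$ is at most

$$
\int_I\frac{C_i^{\mu(t)}}{T_i}\,dt+O(w_i). \tag{10}
$$

By (2), all fine tasks together thus receive at most $(1+O(\delta))\Lambda$. For small $\delta$ this is less than the bound in (9).

Let $s$ be the highest class of a planned grant served in $I$, and let $[s_0,s_1]$ be its band. We have just shown that $s$ is coarse. Also $\ell_s\le\Lambda$, so $q_s\le\delta\Lambda$.

**Step 3: bounding $W$ by the quantities in the game.** All of $W$ is spent on tasks of class at most $s$. Such a task either lies in $F_s$, or is not light and has its class in $[s_0,s]$. We treat three cases.

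*Tasks in $F_s$.* A member of $F_s$ that is not light has class $c<s_0-k$. Then $2^c<\delta q_s\le\delta\Lambda$, so it is fine. Coarse light tasks contribute nothing to $W$. By (10), the part of $W$ spent on $F_s$ is at most $\int_I\lambda_s(\mu(t))\,dt+O(\delta\Lambda)$.

*Large tasks and coarse packed groups with class in $[s_0,s]$.* Their part of $W$ is done under planned grants. It is at most the amount bought for their servers in $I$.

*Fine packed groups with class in $[s_0,s]$.* Let $G$ be such a group, of class $c$. Put $D=2^{c+1}/\theta$, which exceeds all its relative deadlines. Consider a phase $[a,a+y)$ whose mode $m$ is at most the level of $G$; in other phases $G$ does not run.

Let $V$ be the weight of the jobs of $G$ released in $[a,a+y-D)$, and let $n$ be the number of containers sealed in that interval. Then $V\le(n+1)b_c'$, so $nb_c\ge(1-\delta^2)V-b_c$. By (8), the $n$ corresponding requests are opened and closed within the phase. At least $nb_c\pi^m$ is therefore bought for them in the phase. By (1) and (4), the jobs counted in $V$ receive at most

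$$
V(\pi^m+\delta^2)\le nb_c\pi^m+2\delta^2V+b_c .
$$

Any other job of $G$ that runs in the phase was released at most $D$ time units before one of its two endpoints. There are $O(1)$ such jobs per task, with total weight $O(Nb_c)$. Also $V\le\sum_{\tau_i\in G}w_i(y/T_i+1)$. Summing over phases, the work on $G$ in $I$ exceeds the amount bought for its servers in $I$ by at most

$$
O\Bigl(\delta^2\Lambda\sum_{\tau_i\in G}w_i/T_i+Nb_c\Bigr).
$$

Here $Nb_c$ is the total size of the servers of $G$. By (2) and Lemma 4.4(a), these excesses sum to $O(\delta\Lambda)$ over all fine packed groups.

Let $P$ be the amount bought in $I$ for the classes in $[s_0,s]$. The three cases together give

$$
W\le P+\int_I\lambda_s(\mu(t))\,dt+O(\delta\Lambda).
$$

**Step 4: the contradiction.** The functions $\mu$ and $m$ differ on a set of measure at most $M\Delta\le M\delta\Lambda$. Since $\lambda_s\le1$, replacing $\mu$ by $m$ in the integral changes it by $O(\delta\Lambda)$. The interval $I$ meets at most $\Lambda/q_s+2$ $s$-slots. By (7),

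$$
W\le\Bigl(\frac{\Lambda}{q_s}+2\Bigr)\bigl((1+\theta/2)q_s+u_s\bigr)+O(\delta\Lambda)\le\bigl(1+\theta/2+O(\delta)\bigr)\Lambda .
$$

For small $\delta$ this contradicts (9). ∎
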